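\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30truemm]{geometry}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\VV}{\mathbb V}
\newcommand{\RR}{\mathbb R}
\newcommand{\WAIC}{\mathrm{WAIC}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}

\begin{document}
\title{Equations of States and Learning Curves of Non-Lattice Models with Many Optimal Probability Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The equations of states connect the Bayesian generalization loss with the training loss, and they explain why WAIC is asymptotically unbiased. Their proof in singular learning theory requires a relatively finite variance, which forces the optimal probability distribution to be unique. In this paper, we prove them for any number of optimal distributions and for models that may grow with the sample size $n$. We assume that the log density ratios have an envelope with all exponential moments, have comparable $L^2$ and $L^4$ norms, and are non-lattice near the optimum. We also assume that, with overwhelming probability, a posterior sample is nearly optimal and has posterior-to-prior ratio at most $e^{o(n)}$.

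For a fixed compact analytic model with such an envelope, non-lattice optimal ratios, and a prior of polynomial local mass, we deduce that the average generalization loss is $L_0-\mu/(2\beta\sqrt n)+o(1/\sqrt n)$ at every inverse temperature $\beta$. Here $L_0$ is the optimal loss and $\mu$ is the expected maximum of a Gaussian process. Nagayasu and Watanabe obtained a special case by assuming that an expansion exists, and we show that it need not exist in the lattice case. For a neuron with $d$ binary weights fitted to Gaussian noise, where $1\ll d\ll n$, the same law holds to leading order with $\mu/\sqrt d$ given by the Parisi formula.
\end{abstract}

\section{Introduction}

A learning machine is judged by its loss on new data, whereas only its loss on the training data can be observed. A basic task of statistical learning theory is to find the laws that connect the two. For regular models, this was done by Akaike \cite{Akaike}, and the corresponding theory of the free energy is due to Schwarz \cite{Schwarz}.

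For singular models, Watanabe \cite{Book,EOS} proved the \emph{equations of states}. They say that the average difference between the generalization and training losses is the inverse temperature times the average functional variance. They are the foundation of the criterion WAIC \cite{EOS,CV}. In this theory the model is fixed and analytic, and the log density ratio has a relatively finite variance \cite{Review}. In \cite{Renorm}, Watanabe found an example in which the last condition fails but the equations remain true, and he asked for a theory that contains both situations.

A relatively finite variance is impossible if several different distributions in the model are closest to the true one. The posterior then need not converge \cite{Berk}. Nagayasu and Watanabe \cite{NW} studied finitely many optimal distributions and found a term of order $\sqrt n$ in the free energy. They inferred that the learning curve approaches its limit from below at the rate $1/\sqrt n$, provided that it has an asymptotic expansion. They left open the behavior of WAIC and the removal of their local variance assumption. Related work treats the functional variance in overparameterized linear regression \cite{OY}, risk bounds for singular models \cite{WY}, and the set on which the posterior concentrates \cite{Jin}. To our knowledge, these results do not answer the above questions.

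In this paper, we prove the equations of states under two moment conditions, a non-lattice condition, and a condition that the posterior learns without overfitting. We do not need a unique optimal distribution, analyticity, or a fixed dimension. We then derive the learning curves of non-lattice analytic models and of a high-dimensional neuron.

The usual proof expands the log predictive density in posterior cumulants and discards those of order three or more. When the posterior is divided between two optimal distributions, these cumulants are as large as the variance. We show that their contributions cancel on average. We borrow the generating function from \cite{Renorm}, the use of replicas and stability under a change of one interaction from spin glass theory \cite{AC,PanSpin}, and a change of measure from adaptive data analysis \cite{Dwork}.

\section{Main Result}

Let $X,X_1,X_2,\dots$ be independent with density $q(x)$, and let $\EE_X$ denote the average over $X$. Let $p(x|w)>0$ be a jointly measurable statistical model, and let the prior $\varphi$ be a probability measure on a standard Borel space $W$. For a fixed $\beta>0$, the posterior is
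\[
\pi_n(dw)=\frac1{Z_n}\prod_{i=1}^n p(X_i|w)^\beta\,\varphi(dw). \tag{1}
\]
Its mean and variance are denoted by $\langle\;\rangle_n$ and $\VV_{\pi_n}$. The free energy and the generalization loss are
\[
F_n=-\frac1\beta\log Z_n,\qquad G_n=-\EE_X\log\langle p(X|w)\rangle_n. \tag{2}
\]
The training loss and the functional variance are
\[
T_n=-\frac1n\sum_{i=1}^n\log\langle p(X_i|w)\rangle_n,\qquad
Y_n=\frac1n\sum_{i=1}^n\VV_{\pi_n}[\log p(X_i|w)], \tag{3}
\]
and $\WAIC_n=T_n+\beta Y_n$. We put
\[
L(w)=-\EE_X\log p(X|w),\quad L_n(w)=-\frac1n\sum_{i=1}^n\log p(X_i|w),\quad
f(x,w,w')=\log\frac{p(x|w)}{p(x|w')}.
\]
We assume that $L$ is finite and attains its minimum $L_0$. The set of minimizers is $W_0$, and $K(w)=L(w)-L_0$.

In \cite{NW}, there are finitely many optimal distributions, and the variance is relatively finite near each of them. It is shown there that $\EE F_n=nL_0-\mu\sqrt n+O(\log n)$ for a constant $\mu$. It is also shown that, if $\beta=1$ and $\EE G_n$ has an asymptotic expansion, then
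\[
\EE G_n=L_0-\frac{\mu}{2\sqrt n}+o\Big(\frac1{\sqrt n}\Big). \tag{4}
\]

We allow the triple $(q,p,\varphi)$, including the sample and parameter spaces, to depend on $n$. This dependence is not shown in the notation. A quantity with index $n+1$ is computed from the $n$-th triple with one more observation. A law on $\RR$ is \emph{non-lattice} if it is not concentrated on a set $c+c'\mathbb Z$. A sequence is \emph{negligible} if it is $O(n^{-a})$ for every $a>0$. Our conditions are as follows.

\begin{itemize}
\item[(A1)] $|f(x,w,w')|\le B(x)$ for all $w,w'$, where $\sup_n\EE_X e^{cB(X)}<\infty$ for every $c>0$.
\item[(A2)] $\EE_X f(X,w,w')^4\le C\,(\EE_X f(X,w,w')^2)^2$, where $C$ does not depend on $n,w,w'$.
\item[(A3)] If, along a subsequence, $K(w_n)+K(w_n')\to0$ and $f(X,w_n,w_n')$ converges in law, then the limit law is either $\delta_0$ or non-lattice.
\item[(A4)] For every $\delta>0$, the following sequence is negligible:
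\[
\EE\,\pi_n\Big(\Big\{w:\ K(w)>\delta\ \text{ or }\ \frac{d\pi_n}{d\varphi}(w)>e^{\delta n}\Big\}\Big).
\]
\end{itemize}
Define two nonnegative numbers by
\[
k_n=\EE\langle K\rangle_n,\qquad v_n=\EE\,\EE_X\VV_{\pi_n}[\log p(X|w)].
\]

\begin{theorem}
Assume (A1)--(A4). For every $a>0$,
\begin{align*}
\EE G_n&=L_0+k_n-\tfrac12v_n+o(v_n+n^{-a}), \tag{5}\\
\EE T_{n+1}&=L_0+k_n-(\beta+\tfrac12)v_n+o(v_n+n^{-a}), \tag{6}\\
\EE\langle L_{n+1}\rangle_{n+1}&=L_0+k_n-\beta v_n+o(v_n+n^{-a}), \tag{7}\\
\EE Y_{n+1}&=v_n+o(v_n+n^{-a}). \tag{8}
\end{align*}
Moreover,
\[
\EE\,\WAIC_{n+1}=\EE G_n+o(v_n+n^{-a})=\EE G_{n+1}+o(v_n+k_n+n^{-a}). \tag{9}
\]
\end{theorem}

Thus the training loss has a bias of size $\beta v_n$. If $v_n$ is bounded below by a power of $n$, then WAIC removes this bias with vanishing relative error, whatever its order is.

Next, fix $w_0\in W_0$ and put $\ell(x,w)=f(x,w,w_0)$. We call a triple \emph{analytic} if it does not depend on $n$, satisfies (A1), and has the following two properties.
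\begin{itemize}
\item $W\subset\RR^d$ is compact, and the functions $\ell(x,\cdot)$ extend holomorphically, and measurably in $x$, to a common complex neighborhood $U$ of $W$, with $\EE_X\sup_U|\ell(X,\cdot)|^4<\infty$.
\item There are $c,c'>0$ such that every ball of radius $r\le1$ centered in $W_0$ has prior mass at least $cr^{c'}$.
\end{itemize}
No relation between the variance and $K$ is assumed, and there may be a continuum of optimal distributions. Let $\xi$ be the centered Gaussian process on $W$ with the covariance of $\ell(X,\cdot)$, and put
\[
\mu=\EE\max_{w\in W_0}\xi(w). \tag{10}
\]
This agrees with the constant of \cite{NW}. It is positive exactly when two optimal densities differ on a set of positive $q$-probability.

\begin{theorem}
Let the triple be analytic. Assume that, for all $w,w'\in W_0$, the law of $f(X,w,w')$ is either $\delta_0$ or non-lattice. Then eqs.(5)--(9) hold, and for every $\beta>0$,
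\begin{align*}
\EE G_n&=L_0-\frac{\mu}{2\beta\sqrt n}+o\Big(\frac1{\sqrt n}\Big), \tag{11}\\
\EE T_n&=L_0-\Big(1+\frac1{2\beta}\Big)\frac{\mu}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big). \tag{12}
\end{align*}
The expansion (11) also holds for $\EE\,\WAIC_n$.
\end{theorem}

The non-lattice assumption is automatic if the optimal distribution is unique. In general it cannot be omitted, because Section 5 gives an analytic triple for which eq.(4) is false.

The last result concerns exponentially many optimal distributions. Let $x\sim N(0,I_d)$ and $y\sim N(0,1)$ be independent, and consider the neuron
\[
p(y|x,w)=\frac1{\sqrt{2\pi}}\exp\Big(-\frac{(y-\sigma(w\cdot x))^2}{2}\Big),\qquad w\in\{\pm d^{-1/2}\}^d,
\]
with the uniform prior. Here $\sigma$ is a fixed bounded Lipschitz function with $\EE[Z\sigma(Z)]\ne0$ for $Z\sim N(0,1)$, for example the sigmoid. For jointly normal standard variables $Z,Z'$ with correlation $R$, put
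\[
\zeta(R)=\mathrm{Cov}(\sigma(Z),\sigma(Z'))+\tfrac14\mathrm{Cov}(\sigma(Z)^2,\sigma(Z')^2).
\]
Let $e(\zeta)>0$ be the ground state energy of the mixed Ising spin glass with covariance $\zeta$. It is given by the Parisi formula, which we recall in Section 5.

\begin{theorem}
For this neuron, if $d\to\infty$ and $d/n\to0$, then for every $\beta>0$,
\begin{align*}
\EE F_n&=nL_0-(e(\zeta)+o(1))\sqrt{nd}, \tag{13}\\
\EE G_n&=L_0-\frac{e(\zeta)+o(1)}{2\beta}\sqrt{\frac dn}. \tag{14}
\end{align*}
The expansion (14) also holds for $\EE\,\WAIC_{n+1}$.
\end{theorem}

\section{Definitions and Notation}

In this section, we set up the proof of Theorem 1. Put
\[
\rho(w,w')=(\EE_X f(X,w,w')^2)^{1/2}.
\]
By (A1), $K$ and $\rho$ are bounded uniformly in $n$. Note that $|\ell|\le B$ and $\EE_X\ell(X,w)=-K(w)$.

Let the \emph{replicas} $w^1,w^2,\dots$ be conditionally independent samples from $\pi_n$. Let the \emph{test points} $X_1',X_2',\dots$ be independent samples from $q$, independent of the data and the replicas. The joint law is denoted by $\PP$. For a finitely supported real sequence $s=\sum_j s_je_j$, define
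\[
\pi_n^s(dw)\propto\exp\Big(\sum_j s_j\ell(X_j',w)\Big)\pi_n(dw),\qquad
V_n(s)=\EE\,\VV_{\pi_n^s}[\ell(X_1',w)].
\]
Then $V_n(0)=v_n$. Theorem 1 will follow from the next statement.

\begin{proposition}
Assume (A1)--(A4). For every $a>0$, uniformly for $s=s_1e_1+s_2e_2$ in a bounded set,
\[
V_n(s)=v_n+o(v_n+n^{-a}). \tag{15}
\]
\end{proposition}

\noindent{\bf The weighted law.} The number $v_n$ may be determined by rare samples, so we change the measure to make them typical. If $v_n=0$, then $V_n(s)=0$ for all $s$. Otherwise, define a probability measure by
\[
dQ_n=\frac{\rho(w^1,w^2)^2}{2v_n}\,d\PP.
\]
The measure $Q_n$ is symmetric in $X_1,\dots,X_n$. Under $Q_n$, the test points are still independent samples from $q$, independent of the data and the replicas. Given the data and $w^1,w^2$, the other replicas are still independent samples from $\pi_n$.

\vskip3mm\noindent{\bf The state.} To compare different models, we observe the posterior only through the test points. The \emph{state} is $S=(b,z^1,z^2,h,P)$, where
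\[
b_j=B(X_j'),\qquad z_j^l=\ell(X_j',w^l),\qquad h=\frac{z^1-z^2}{\rho(w^1,w^2)},
\]
and $P$ is the image of $\pi_n$ under $w\mapsto(\ell(X_j',w))_{j\ge1}$. We set $h=0$ on the $Q_n$-null event $\rho=0$. We write $\Delta=z^1-z^2$.

Let $\mathcal S$ be the set of all tuples $(b,z^1,z^2,h,P)$ of four real sequences and a probability measure on $\RR^{\mathbb N}$ such that $z^1$, $z^2$, and $P$-almost every $z$ belong to $\prod_j[-b_j,b_j]$. With the product and weak topologies, $\mathcal S$ is a Polish space. For any numbers $R_j$, the set on which $b_j,|h_j|\le R_j$ for all $j$ is compact.

Let $\tau_s:\mathcal S\to\mathcal S$ replace $P$ by the probability measure proportional to $e^{s\cdot z}P(dz)$ and leave the other components unchanged. Define
\[
r_s(S)=\frac{e^{s\cdot(z^1+z^2)}}{\big(\int e^{s\cdot z}P(dz)\big)^2}.
\]
Both $\tau_s$ and $r_s$ are continuous, $r_0=1$, and
\[
r_{s+s'}=r_s\cdot(r_{s'}\circ\tau_s),\qquad
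|\log r_s-\log r_{s'}|\le4\sum_j|s_j-s_j'|\,b_j. \tag{16}
\]
A variance is half the mean square difference of two independent copies. Hence
\[
V_n(s)/v_n=\EE_{Q_n}[h_1^2\,r_s(S)]. \tag{17}
\]
We have $\EE_{Q_n}h_j^2=1$, and $\EE_{Q_n}h_j^4\le C$ by (A2). By (A1) and the Cauchy--Schwarz inequality, $\EE_{Q_n}[h_1^2r_s]$ and $\EE_{Q_n}[h_1^2/r_s]$ are bounded, and their product is at least one. Therefore, using only (A1) and (A2),
\[
C^{-1}v_n\le V_n(s)\le Cv_n \tag{18}
\]
for $s=s_1e_1+s_2e_2$ in a bounded set. Here and below, $c$ and $C$ denote positive constants independent of $n$.

\section{Asymptotic Properties of Generalization Loss}

In this section, we prove the Proposition and then Theorems 1 and 2.

Suppose that eq.(15) is false. Then there are $a,\varepsilon>0$ and a subsequence along which $s^{(n)}\to s$ and
\[
|V_n(s^{(n)})-v_n|\ge\varepsilon(v_n+n^{-a}).
\]
By eq.(18), $v_n\ge cn^{-a}$, and so $dQ_n/d\PP\le Cn^a$. Thus events of negligible $\PP$-probability have $Q_n$-probability tending to zero. In particular, (A4) gives $K(w^l)\to0$ in $Q_n$-probability for each $l$.

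The laws of $S$ under $Q_n$ are tight. Passing to a further subsequence, we assume that they converge to a law $Q$. Call a continuous function on $\mathcal S$ \emph{moderate} if its absolute value is at most
\[
C\Big(1+\sum_{j\le m}h_j^2\Big)\exp\Big(C\sum_{j\le m}b_j\Big)
\]
for some $C,m$. A moderate function is bounded in $L^{3/2}(Q_n)$ by H\"older's inequality, so its expectations converge to its $Q$-expectation. By eqs.(16) and (17),
\[
V_n(s^{(n)})/v_n\to\EE_Q[h_1^2r_s],\qquad \EE_Qh_1^2=1.
\]
We will reach a contradiction by proving that $\EE_Q[h_1^2r_s]=1$.

First, we show that a training point can serve as a test point. Let $S^{[j]}$ be the state obtained by using $X_n$ in place of $X_j'$, with $\pi_n$ and the replicas unchanged.

\begin{lemma}
For each $j$, the law of $S^{[j]}$ under $Q_n$ converges to $Q$.
\end{lemma}

\begin{proof}
Fix $k\ge2$ and write $\mathbf w=(w^1,\dots,w^k)$. Let $\psi(x,\mathbf w)$ be measurable with $|\psi|\le1$; it may depend on $n$. For $\eta>0$, consider the event
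\[
E=\Big\{\Big|\frac1n\sum_{i=1}^n\psi(X_i,\mathbf w)-\EE_X\psi(X,\mathbf w)\Big|>\eta\Big\}.
\]
If the replicas were drawn from $\varphi$ independently of the data, Hoeffding's inequality would bound its probability by $2e^{-n\eta^2/2}$. The actual law has density $\prod_{l\le k}(d\pi_n/d\varphi)(w^l)$ with respect to that law. By (A4), this density is at most $e^{k\delta n}$ outside an event of negligible $\PP$-probability. Taking $\delta=\eta^2/(4k)$, we see that $\PP(E)$ is negligible, so $Q_n(E)\to0$. By the symmetry of $Q_n$ in the training points,
\[
\EE_{Q_n}\psi(X_n,\mathbf w)-\EE_{Q_n}\psi(X_j',\mathbf w)\to0. \tag{19}
\]

Applying eq.(19) to the indicators of $B(x)>R$ and of $|f(x,w^1,w^2)|>R\rho(w^1,w^2)$ shows that $S^{[j]}$ is tight. Next, let
\[
\Psi(S)=g(b,z^1,z^2,h)\prod_{l=3}^k\int g_l\,dP,
\]
where $g$ and $g_l$ are bounded and continuous. Represent the integral of $g_l$ by the replica $w^l$, and average over all test points other than the $j$-th. Then eq.(19) gives $\EE_{Q_n}\Psi(S^{[j]})-\EE_{Q_n}\Psi(S)\to0$. Such functions are closed under multiplication and generate the Borel sets of $\mathcal S$. Hence every limit law of $S^{[j]}$ is $Q$.
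\end{proof}

Let $\Gamma$ be the countable additive group generated by the vectors $\beta(e_i-e_j)$.

\begin{lemma}
For every $u\in\Gamma$ and every nonnegative or $Q$-integrable Borel function $\Psi$,
\[
\EE_Q[r_u\cdot(\Psi\circ\tau_u)]=\EE_Q[\Psi]. \tag{20}
\]
\end{lemma}

\begin{proof}
By the first formula in eq.(16), it suffices to treat $u=\beta(e_i-e_j)$ with $i\ne j$. Let $\tilde\pi$ be the posterior of the sample $(X_1,\dots,X_{n-1},X_i')$. Then
\[
r_u(S^{[j]})=\frac{d\tilde\pi}{d\pi_n}(w^1)\,\frac{d\tilde\pi}{d\pi_n}(w^2),
\]
and the last component of $\tau_uS^{[j]}$ is the image of $\tilde\pi$. For $\tilde\pi$, the $i$-th test point is the last training point, while the $j$-th test point $X_n$ is independent of the training sample. Relabeling the independent observations gives the exact identity
\[
\EE_{Q_n}[r_u(S^{[j]})\Psi(\tau_uS^{[j]})]=\EE_{Q_n}[\Psi(S^{[i]})].
\]
Let $\Psi$ be bounded and continuous, and let it vanish when $b_i+b_j$ is large. Then both integrands are bounded and continuous, and Lemma 1 gives eq.(20). These functions determine the measures on the two sides, so eq.(20) holds in general.
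\end{proof}

We have to extend this invariance from $\Gamma$ to the real vector $s$. The next two lemmas give the structure of $Q$ that makes this possible.

\begin{lemma}
The following statements hold $Q$-almost surely.
\begin{itemize}
\item[(a)] $m^{-2}\sum_{j\le m^2}z_j\to0$ for $z=z^1$, for $z=z^2$, and for $P$-almost every $z$.
\item[(b)] If $\Delta\ne0$, then $\Delta$ is a positive multiple of $h$, and $\{u\cdot\Delta:u\in\Gamma\}$ is dense in $\RR$.
\item[(c)] If $\Delta=0$, then $P$ is a point mass.
\end{itemize}
\end{lemma}

\begin{proof}
For $l=1,2,3$, the independence of the test points gives
\[
\EE_{Q_n}\Big(\frac1m\sum_{j\le m}\ell(X_j',w^l)\Big)^2\le\frac Cm+\EE_{Q_n}K(w^l)^2.
\]
The last term tends to zero, and the case $l=3$ represents integration with respect to $P$. The limiting bound $C/m$ is summable along the squares. This proves (a).

Let $\kappa$ be the law of $f(X,w^1,w^2)$ for given $w^1,w^2$. By (A1), it lies in a fixed compact set of laws with bounded fourth moment. On this set, $\rho^2=\int t^2\kappa(dt)$ is continuous. Passing to a further subsequence, we may assume that $(S,\kappa)$ converges in law. In the limit we still have $\Delta=\rho h$. The identities
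\[
\EE\Big[g(\kappa)\prod_{j\le m}g_j(\Delta_j)\Big]=\EE\Big[g(\kappa)\prod_{j\le m}\int g_j\,d\kappa\Big]
\]
for bounded continuous $g,g_j$ also pass to the limit. Thus, given $\kappa$, the $\Delta_j$ are independent with law $\kappa$.

Let $\mathcal K$ be the set of limit laws described in (A3). It is closed, by a diagonal argument. Since $K(w^1)+K(w^2)\to0$ in probability, compactness shows that the Prokhorov distance from $\kappa$ to $\mathcal K$ tends to zero in probability. Hence the limiting $\kappa$ is almost surely $\delta_0$ or non-lattice.

If $\kappa=\delta_0$, then $\Delta=0$. If $\kappa$ is non-lattice, then the $\Delta_j$ are dense in its support, so their differences cannot lie in a discrete subgroup of $\RR$. This proves (b).

Finally, let $y_j$ be the variance of $z_j$ under $P$. Its $\PP$-expectation is $v_n$. By Markov's inequality, for $\eta,\eta'>0$,
\[
Q_n(\rho^2<\eta',\ y_j>\eta)\le\frac{\eta'}{2v_n}\PP(y_j>\eta)\le\frac{\eta'}{2\eta}.
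\]
The event is open, so the same bound holds in the limit. Letting $\eta'\to0$ and then $\eta\to0$, we obtain $y_j=0$ almost surely on $\{\kappa=\delta_0\}$. This proves (c).
\end{proof}

\begin{lemma}
$Q$-almost surely on $\{\Delta\ne0\}$, the measure $P$ is concentrated on the line $z^1+\RR\Delta$.
\end{lemma}

\begin{proof}
Fix $u,u'\in\Gamma$. Let $\chi(b)\ge0$ be a continuous compactly supported function of those $b_j$ for which $u_j\neq0$ or $u_j'\neq0$. Put
\[
\Phi(t,t')=\log\int e^{(tu+t'u')\cdot z}P(dz),
\]
and denote its partial derivatives by the subscripts $1,2$. We use the classical divergence form of the Hessian determinant,
\[
\det\nabla^2\Phi=\partial_1(\Phi_1\Phi_{22})-\partial_2(\Phi_1\Phi_{12}).
\]
For finite $n$, averaging over $w^1,w^2$ gives
\[
\Phi_{22}=\tfrac12\big\langle\rho^2(u'\cdot h)^2r_{tu+t'u'}\big\rangle_n,\qquad
\Phi_{12}=\tfrac12\big\langle\rho^2(u\cdot h)(u'\cdot h)r_{tu+t'u'}\big\rangle_n.
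\]
Define
\[
\Psi_1=\chi\,(u'\cdot h)^2\int_0^1\Phi_1(0,t')\,r_{t'u'}\,dt',\qquad
\Psi_2=\chi\,(u\cdot h)(u'\cdot h)\int_0^1\Phi_1(t,0)\,r_{tu}\,dt.
\]
Integrating the divergence over the unit square and using eq.(16), we obtain
\[
\frac1{v_n}\EE\Big[\chi\int_{[0,1]^2}\det\nabla^2\Phi\Big]
=\EE_{Q_n}[r_u(\Psi_1\circ\tau_u)-\Psi_1]-\EE_{Q_n}[r_{u'}(\Psi_2\circ\tau_{u'})-\Psi_2]. \tag{21}
\]
The integrands on the right are moderate. By Lemma 2, the right side tends to zero.

The matrix $\nabla^2\Phi$ is the covariance matrix of $(u\cdot z,u'\cdot z)$ under the tilted measure. For a random vector in $\RR^2$ with independent copies $A^1,A^2,A^3$, the determinant of its covariance matrix is
\[
\tfrac16\,\EE\big[\det(A^1-A^2,\,A^3-A^1)^2\big].
\]
On the support of $\chi$, the tilted measure has a density bounded below with respect to $P$, uniformly on the unit square. Therefore the left side of eq.(21) is at least
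\[
c\,\EE_{Q_n}\Big[\chi\int\Big((u\cdot h)\,u'\cdot(z-z^1)-(u'\cdot h)\,u\cdot(z-z^1)\Big)^2P(dz)\Big].
\]
It follows that the same expectation under $Q$ is zero.

Now $\chi$ is arbitrary and $\Gamma$ is countable. By Lemma 3(b), almost surely on $\{\Delta\neq0\}$, for $P$-almost every $z$,
\[
(u\cdot\Delta)\,u'\cdot(z-z^1)=(u'\cdot\Delta)\,u\cdot(z-z^1)\qquad(u,u'\in\Gamma).
\]
Choose $u$ with $u\cdot\Delta\ne0$, and put $\theta=u\cdot(z-z^1)/(u\cdot\Delta)$. The sequence $z-z^1-\theta\Delta$ is annihilated by every $u'\in\Gamma$, so it is constant. By Lemma 3(a), the constant is zero.
\end{proof}

\begin{proof}[Proof of the Proposition]
On $\{\Delta=0\}$, we have $P=\delta_z$ for some $z$, and so $\tau_uS=S$. Applying eq.(20) to functions supported on this event gives $r_u=1$ almost surely there, for every $u\in\Gamma$. Thus $z^1+z^2-2z$ is a constant sequence, and it is zero by Lemma 3(a). Hence $r_s=1$ on $\{\Delta=0\}$.

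On $\{\Delta\ne0\}$, let $j$ be the first index with $\Delta_j\ne0$. By Lemma 4, the points $z^1,z^2$ and $P$-almost every $z$ have the form $z^1+\theta\Delta$ with $|\theta|\le2b_j/|\Delta_j|$. Fix $\eta>0$ and an enumeration of $\Gamma$. Let $u^*$ be its first element such that
\[
|(u^*-s)\cdot\Delta|\,\frac{2b_j}{|\Delta_j|}\le\eta.
\]
It exists by Lemma 3(b), and $|\log r_{u^*}-\log r_s|\le4\eta$.

The element $u^*$ is a Borel function of $(b,\Delta)$, which no $\tau_u$ changes. Apply eq.(20) with $\Psi=h_1^2\,1\{\Delta\ne0,\ u^*=u\}$ and sum over $u\in\Gamma$. We obtain
\[
\EE_Q[h_1^2r_{u^*};\Delta\ne0]=\EE_Q[h_1^2;\Delta\ne0].
\]
Letting $\eta\to0$ and adding the event $\{\Delta=0\}$ gives $\EE_Q[h_1^2r_s]=\EE_Qh_1^2=1$. This is the required contradiction.
\end{proof}

\begin{proof}[Proof of Theorem 1]
As in \cite{Renorm}, consider the generating function $\Lambda(t)=\EE\,\EE_X\log\langle p(X|w)^t\rangle_n$. By (A1), we may differentiate under the expectation, and
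\[
\Lambda(0)=0,\qquad\Lambda'(0)=-L_0-k_n,\qquad\Lambda''(t)=V_n(te_1).
\]
Since $\pi_{n+1}\propto p(X_{n+1}|w)^\beta\pi_n$ and the observations are exchangeable,
\[
\begin{aligned}
\EE G_n&=-\Lambda(1),&\EE T_{n+1}&=\Lambda(\beta)-\Lambda(1+\beta),\\
\EE\langle L_{n+1}\rangle_{n+1}&=-\Lambda'(\beta),\qquad&\EE Y_{n+1}&=\Lambda''(\beta).
\end{aligned}\tag{22}
\]
Integrating eq.(15) gives eqs.(5)--(8) and the first equality of eq.(9).

For the second equality, eq.(15) gives
\[
\EE G_{n+1}=L_0+k_{n+1}-\int_0^1(1-t)V_n(te_1+\beta e_2)\,dt
=L_0+k_{n+1}-\tfrac12v_n+o(v_n+n^{-a}).
\]
Writing a covariance with two replicas, and using (A1) and the Cauchy--Schwarz inequality,
\[
|k_{n+1}-k_n|=\Big|\int_0^\beta\EE\,\mathrm{Cov}_{\pi_n^{te_1}}\big(K,\ell(X_1',\cdot)\big)\,dt\Big|
\le C\big(v_n\,\EE\langle K^2\rangle_n\big)^{1/2}.
\]
By (A4), for every $\delta>0$, $\EE\langle K^2\rangle_n$ is at most $\delta k_n$ plus a negligible term. Hence $k_{n+1}-k_n=o(v_n+k_n+n^{-a})$, which completes the proof.
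\end{proof}

\begin{proof}[Proof of Theorem 2]
Condition (A1) is assumed, and (A2) is proved in the Appendix. For (A3), compactness lets us assume that $w_n$ and $w_n'$ converge to points $w,w'\in W_0$. The limit law is then that of $f(X,w,w')$.

To check (A4), put $K_n(w)=L_n(w)-L_n(w_0)$ and fix $\eta>0$. By continuity and compactness, the functions $\ell(\cdot,w)$ are covered by finitely many brackets of $L^1(q)$ width at most $\eta$, whose endpoints are bounded by $B$. By Chernoff's bound, $\sup_W|K_n-K|\le2\eta$ outside an event of exponentially small probability. When this inequality holds,
\[
\frac{d\pi_n}{d\varphi}(w)\le\frac{\exp(-\beta n(K(w)-5\eta))}{\varphi(K\le\eta)}.
\]
The denominator is a positive constant. Taking $\eta<\delta/(10(1+\beta))$ proves (A4). Thus Theorem 1 applies.

It remains to find $k_n$ and $v_n$. By Cauchy's estimates, $\ell(x,\cdot)$ is Lipschitz on $W$ with a constant $A(x)\in L^4(q)$. For such a class, $\xi_n=\sqrt n(K-K_n)$ converges in law to $\xi$ in $C(W)$, and $\sup_n\EE\|\xi_n\|_\infty^2<\infty$ \cite[Sections 2.5, 2.7 and 2.14]{VW}. Since the relative entropy of $\pi_n$ with respect to $\varphi$ is nonnegative,
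\[
M_n:=\frac1{\beta\sqrt n}\log\int e^{-\beta nK_n}d\varphi\ \le\ \langle\xi_n\rangle_n-\sqrt n\langle K\rangle_n. \tag{23}
\]
Restrict the integral to the ball of radius $1/n$ around a maximizer of $\xi_n$ on $W_0$. On this ball, $nK_n$ differs from its value at the center by at most $n^{-1}\sum_iA(X_i)$. The prior mass condition therefore gives
\[
\EE M_n\ge\EE\max_{W_0}\xi_n-O(n^{-1/2}\log n)=\mu-o(1).
\]
On the other hand, for every $\delta>0$,
\[
\EE\langle\xi_n\rangle_n\le\EE\max_{K\le\delta}\xi_n+2\,\EE\big[\|\xi_n\|_\infty\pi_n(K>\delta)\big]\ \to\ \EE\max_{K\le\delta}\xi.
\]
The last quantity decreases to $\mu$ as $\delta\to0$. By eq.(23), $\EE\langle\xi_n\rangle_n\to\mu$ and $\sqrt n\,k_n\to0$. Since $\EE L_n(w_0)=L_0$, we obtain
\[
k_n=o(n^{-1/2}),\qquad \EE\langle L_n\rangle_n=L_0-\mu n^{-1/2}+o(n^{-1/2}). \tag{24}
\]
Now eq.(7) gives $v_n=\mu/(\beta\sqrt n)+o(n^{-1/2})$. Substituting this into eqs.(5), (6), and (9) proves the theorem.
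\end{proof}

\section{Examples}

\noindent{\bf Example 1 (regression).} In the example of \cite{NW}, a sigmoid $\sigma(ax+b)$ is fitted to a bounded even function on $[-2,2]$ observed with Gaussian noise. Take the uniform prior on a rectangle containing the two mirror-image optimal parameters. This triple is analytic, with $B(x,y)=C(1+|y|)$. Given $x$, a log density ratio is an affine function of the noise. Its law is therefore either $\delta_0$ or has an absolutely continuous part. Hence eq.(11) holds for every $\beta$, and WAIC is unbiased up to $o(1/\sqrt n)$.

\vskip3mm\noindent{\bf Example 2 (a lattice model).} Let $q$ be uniform on $[-1,1]$, let $\varphi$ be uniform on $W=\{-1,1\}$, let $\beta=1$, and put
\[
p(x|w)=\frac{\exp(2w\,\mathrm{sign}\,x)}{2\cosh2}.
\]
This triple is analytic, both parameters are optimal, and $\mu/2=\sqrt{2/\pi}$. Put $D_n=\sum_{i\le n}\mathrm{sign}\,X_i$ and $H(k)=\log\cosh2k$. Then $F_n=nL_0-H(D_n)$, so
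\[
L_0-G_n=g(D_n),\qquad g(k)=\frac{H(k+1)+H(k-1)}2-H(k)\ge0.
\]
The sum $\sum_{k\in\mathbb Z}g(k)$ telescopes to $2$, and $g(0)=\log\cosh2>1.3$. By Stirling's formula, $\sqrt n\,\PP(D_n=k)$ is uniformly bounded and tends to $\sqrt{2/\pi}$ along $n\equiv k\pmod2$. Hence
\[
\sqrt n\,(L_0-\EE G_n)=\frac\mu2\sum_{k\equiv n\ (\mathrm{mod}\ 2)}g(k)+o(1).
\]
The sum exceeds $1.3$ for even $n$ and is less than $0.7$ for odd $n$. Thus eq.(4) fails. The proofs of (A2), (A4), and eq.(24) did not use the non-lattice assumption, so that assumption cannot be omitted from Theorem 1 either.

\vskip3mm\noindent{\bf Example 3 (the high-dimensional neuron).} We first recall $e(\zeta)$. By the Hermite expansion, $\zeta(R)=\sum_{k\ge1}c_kR^k$, where $c_k\ge0$, $c_1>0$, and $\sum_kc_k<\infty$. Let $H_\zeta$ be the centered Gaussian process on $W=\{\pm d^{-1/2}\}^d$ with covariance $\zeta(w\cdot w')$. For polynomial $\zeta$, the Parisi formula \cite{PanParisi} states that $d^{-1}\EE\log(2^{-d}\sum_we^{\sqrt dH_\zeta(w)})$ converges to
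\[
\mathcal P(\zeta)=\inf_\alpha\Big\{\EE\,U_\alpha\big(0,\sqrt{\zeta'(0)}\,Z\big)-\frac12\int_0^1\alpha(t)\,t\,\zeta''(t)\,dt\Big\}.
\]
Here $\alpha$ ranges over distribution functions on $[0,1]$, and $U_\alpha$ solves
\[
\partial_tU+\tfrac12\zeta''(t)\big(\partial_x^2U+\alpha(t)(\partial_xU)^2\big)=0,\qquad U(1,x)=\log\cosh x.
\]
For general $\zeta$, let $\zeta_m$ be its truncation at degree $m$. Truncation changes $d^{-1/2}\EE\max H_\zeta$ by at most $(2\log2\sum_{k>m}c_k)^{1/2}$. Comparing the sum of exponentials with its largest term, we therefore obtain
\[
e(\zeta):=\lim_{d\to\infty}\frac{\EE\max_WH_\zeta}{\sqrt d}=\lim_{m\to\infty}\lim_{\gamma\to\infty}\frac{\mathcal P(\gamma^2\zeta_m)}{\gamma}.
\]
The linear term alone gives $e(\zeta)\ge\sqrt{2c_1/\pi}>0$.

\begin{proof}[Proof of Theorem 3]
By rotation invariance, $K=0$ on $W$. Since $d\pi_n/d\varphi\le2^d$ and $d/n\to0$, (A4) holds. Write $\sigma_w=\sigma(w\cdot x)$. Then
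\[
f=(\sigma_w-\sigma_{w'})\Big(y-\frac{\sigma_w+\sigma_{w'}}2\Big),
\]
which gives (A1) and $\EE f^4\le C|w-w'|^4$. By Bessel's inequality, for any unit vectors $w,w'$,
\[
\EE f^2\ge\EE(\sigma_w-\sigma_{w'})^2\ge\big|\EE[x(\sigma_w-\sigma_{w'})]\big|^2=(\EE[Z\sigma(Z)])^2|w-w'|^2.
\]
This proves (A2). The law of $f$ is a continuous function of $R=w\cdot w'\in[-1,1]$ that does not depend on $d$. It is $\delta_0$ if $R=1$, and it has an absolutely continuous part if $R<1$. This proves (A3).

Define $\xi_n$ and $\xi$ as before. The covariance of $y\sigma_w-\sigma_w^2/2$ is a constant plus $\zeta(w\cdot w')$. Thus $\xi$ has the same increments in law as $H_\zeta$, and $\EE\max\xi=\EE\max H_\zeta$.

We compare $\xi_n$ with $\xi$ by the standard interpolation for maxima \cite{CCK}. Put $J(z)=\lambda^{-1}\log\sum_we^{\lambda z_w}$ for $\lambda>0$. Then
\[
0\le J(z)-\max_wz_w\le\frac{d\log2}\lambda,\qquad
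|\nabla^3J[g,g',g'']|\le8\lambda^2\|g\|_\infty\|g'\|_\infty\|g''\|_\infty.
\]
Write $\xi_n=n^{-1/2}\sum_ig_i$, where the $g_i$ are independent, identically distributed, and centered, with $\EE\|g_i\|_\infty^3\le C$. Let $g'$ be another independent copy. Take $\xi$ independent of all of them, and put $\Xi_t=\sqrt t\,\xi_n+\sqrt{1-t}\,\xi$. Gaussian integration by parts gives
\[
2\frac{d}{dt}\EE J(\Xi_t)=\sqrt{n/t}\;\EE\,\nabla J(\Xi_t)[g_1]-\EE\,\nabla^2J(\Xi_t)[g',g'].
\]
Expand both terms around $\Xi_t-\sqrt{t/n}\,g_1$, which is independent of $g_1$ and $g'$. The first derivative has mean zero, the second derivatives cancel, and the remainder is $O(\lambda^2/\sqrt n)$. With $\lambda=d^{1/3}n^{1/6}$, we obtain
\[
|\EE\max\xi_n-\EE\max\xi|\le C\sqrt d\,(d/n)^{1/6}. \tag{25}
\]

Because the prior is uniform and $K=0$, eq.(23) gives
\[
\max\xi_n-\frac{d\log2}{\beta\sqrt n}\le M_n\le\langle\xi_n\rangle_n\le\max\xi_n.
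\]
Hence both $\EE M_n$ and $\EE\langle\xi_n\rangle_n$ equal $(e(\zeta)+o(1))\sqrt d$. Since $\EE F_n=nL_0-\sqrt n\,\EE M_n$, eq.(13) follows. The same estimates with $n+1$ observations give
\[
\EE\langle L_{n+1}\rangle_{n+1}=L_0-(e(\zeta)+o(1))\sqrt{d/n}.
\]
As $k_n=0$, eq.(7) shows that $\beta v_n=(e(\zeta)+o(1))\sqrt{d/n}$. Eqs.(5) and (9) complete the proof.
\end{proof}

\section{Discussion}

The proof reveals two reasons for the equations of states, which correspond to the two parts of the limit law $Q$. On $\{\Delta=0\}$, the posterior represents a single distribution, as in the conventional theory. On $\{\Delta\ne0\}$, its log densities lie on a line, however large the model is. Exchanging training points tilts the posterior along this line, and the non-lattice condition makes the possible tilts dense. The generating function is then asymptotically quadratic after averaging, although it need not be so for an individual sample.

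Nagayasu and Watanabe \cite{NW} predicted that $n^{-1/2}$ is the slowest possible order of the learning curve. For analytic triples, this holds even in the lattice case. Indeed, eqs.(18), (22), and (24) do not use (A3), and they give
\[
\int_0^\beta V_n(te_1)\,dt=\frac{\mu+o(1)}{\sqrt n},\qquad
L_0-\EE G_n=\int_0^1(1-t)V_n(te_1)\,dt+o\Big(\frac1{\sqrt n}\Big).
\]
If $\mu>0$, then $L_0-\EE G_n$ eventually lies between two positive multiples of $n^{-1/2}$. If $\mu=0$, it is $o(n^{-1/2})$.

Relations between misspecified inference and spin glasses have been studied in other models \cite{BCPS,CCM}. The reduction in eq.(25) is of the same kind as that for graphs of large degree in \cite{DMS}. The new point of Theorem 3 is eq.(14). It cannot be obtained by taking differences in eq.(13), because the remainder there is too large and the identity $\EE G_n=\EE F_{n+1}-\EE F_n$ requires $\beta=1$.

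Our results concern expectations. They do not say that WAIC is close to the generalization loss for each sample on the scale $v_n$. Conditions (A1) and (A2) are uniform in $n$, so they have to be checked for each family of growing models. We make no claim when the posterior carries information proportional to $n$.

\section{Conclusion}

Under (A1)--(A4), we proved the equations of states without a relatively finite variance, a unique optimal distribution, or a fixed dimension. For non-lattice analytic triples, they give the learning curve $L_0-\mu/(2\beta\sqrt n)+o(1/\sqrt n)$, and a lattice example shows that this expansion can otherwise fail. For a high-dimensional binary neuron fitted to noise, the coefficient is given by the Parisi formula. It remains to treat heavy-tailed log density ratios and to find the oscillating coefficient for general lattice models.

\section*{Appendix}

We prove (A2) for an analytic triple. The argument is Watanabe's factorization \cite{Book,Renorm}, applied to $\rho^2$ in place of $K$.

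By Cauchy's estimates, $\omega=(w,w')\mapsto f(\cdot,\omega)$ is an $L^4(q)$-valued analytic function near $W\times W$. Hence $D(\omega)=\|f(\cdot,\omega)\|_2^2$ is real analytic. By compactness, it suffices to prove $\|f\|_4\le C\|f\|_2$ near each point. This is clear if $D$ is positive at the point or vanishes identically near it.

Otherwise, we use Hironaka's resolution theorem \cite[Theorem 2.3]{Book}. It gives a proper analytic map $g$ from a manifold onto a neighborhood of the point such that, near each zero of $D\circ g$, there are local coordinates $t$ with
\[
D(g(t))=t^{2k}=\prod_jt_j^{2k_j}.
\]
Expand $f(\cdot,g(t))=\sum_\alpha a_\alpha t^\alpha$ as an absolutely convergent series in $L^4(q)$. Its $L^2$ norm is $|t^k|$, so it vanishes to order at least $k_j$ on $t_j=0$. Therefore $a_\alpha=0$ unless $\alpha_j\ge k_j$ for every $j$. It follows that, near $t=0$,
\[
\|f(\cdot,g(t))\|_4\le C|t^k|=C\|f(\cdot,g(t))\|_2.
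\]
The same inequality holds near each point where $D\circ g>0$. Since $g$ is proper, finitely many of these neighborhoods cover the inverse image of a compact neighborhood of the original point. This proves (A2).

\end{document}
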